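# One Hidden Layer Needs Polynomially Many Sigmoids for Parity, Whatever the Weights

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper shows that a net with one hidden layer of standard sigmoids needs at least $n^c$ neurons to compute parity on $n$ bits, for all large $n$. Here $c$ is a positive, though very small, absolute constant. The weights may be arbitrary real numbers, and no margin is required at the output. The bound follows from a more general fact: every Boolean function computed by such a net is as insensitive to its inputs as a threshold gate, up to logarithms and a factor polynomial in the number of neurons.

### 1.1 Parity and Sensitivity

In his comparison of sigmoidal and threshold neurons, Sontag [14] observed that $\lceil (n+1)/2\rceil$ hidden sigmoids compute parity, and left open whether threshold nets need $n$ units. They are now known to need $n^{1-o(1)}$ [16], and indeed $\Omega(n/\log n)$, by work of Wang and Zhang reported in [17].

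One may ask whether sigmoids can save far more than a factor of two on this problem, perhaps even exponentially more. The methods used for thresholds do not answer this, because no restriction of the inputs makes a sigmoid constant. Neurons with huge output weights can cancel almost perfectly, and the classification is then decided by whatever is left over.

If the weights are polynomially bounded and the margin is inverse polynomial, rational approximation gives nearly linear lower bounds [13], and sensitivity estimates are known [9]. For unrestricted weights, [9] proves a nearly linear bound for the selection function. That proof counts subfunctions, and parity has only two on any set of variables. The only argument for parity with arbitrary real weights that we can draw from the literature is to clear denominators and apply Descartes' rule to the resulting sum of exponentials, as in [1]. It gives about $\log_2 n$ neurons. The sensitivity bound for polynomial threshold functions [11] does not apply directly, since no bound on the degree is available.

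Section 2 states our results. Section 3 reduces sensitivity on the cube to the number of sign changes along lines. The reduction extends the familiar estimate for unate functions (see [7]) and works for any activation. Sections 4 and 5 bound the sign changes for sigmoids. Polynomial zero bounds for other families have been obtained from Wronskians [2], but here the Wronskians involve many independent exponentials. We use instead Turán's power sum method [15], Gaussian windows, and Möbius inversion.

### 1.2 Basic Definitions

Let $\sigma(u)=1/(1+e^{-u})$. Following [14], a *$(k,\sigma)$-net* is a function
$$f(x)=w_0+\sum_{r=1}^k w_r\,\sigma(v_r\cdot x-\tau_r),\qquad x\in\mathbb R^n,$$
with arbitrary real parameters. It *computes* the function $g:\{0,1\}^n\to\{0,1\}$ that equals 1 exactly where $f>0$.

For uniformly random $x$, let $\mathrm{Inf}_j(g)$ be the probability that flipping bit $j$ changes $g$. The *average sensitivity* is $\mathrm{AS}(g)=\sum_j\mathrm{Inf}_j(g)$. The *noise sensitivity* $\mathrm{NS}_\varepsilon(g)$ is the probability that $g$ changes when each bit is flipped independently with probability $\varepsilon$. All implied constants are absolute.

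## 2 Lower Bounds

**Theorem 1** *There is an absolute constant $C$ such that, for all $n,k\ge2$, every $g:\{0,1\}^n\to\{0,1\}$ computed by a $(k,\sigma)$-net satisfies*
$$\mathrm{AS}(g)\le k^C\sqrt n\,(\log n)^{3/2}.$$

The majority function shows that the factor $\sqrt n$ is necessary. We first draw two consequences.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all large $n$, any $(k,\sigma)$-net that computes parity correctly on at least a fraction $1/2+n^{-1/4}$ of $\{0,1\}^n$ has $k\ge n^c$.*

*Proof.* On an edge of the cube where $g$ is constant, $g$ is correct at exactly one endpoint. Hence $\mathrm{Inf}_j(g)\ge2n^{-1/4}$ for every $j$. Now apply Theorem 1. ∎

A deep net in which each neuron sees the inputs and all earlier neurons computes parity with $O(\log n)$ steep sigmoids, by extracting the binary digits of $\sum x_j$. Thus depth reduces the number of neurons exponentially, even when the shallow net is allowed infinite precision.

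The second consequence extends Peres' theorem on threshold gates [12].

**Theorem 3** *If $g$ is computed by a $(k,\sigma)$-net, $k\ge2$, then for $0<\varepsilon\le1/2$, independently of $n$,*
$$\mathrm{NS}_\varepsilon(g)=O\big(k^C\sqrt\varepsilon\,\log^{3/2}(1/\varepsilon)\big).$$

*Proof.* We use the reduction of [12], [3]. Let $m=\lfloor1/\varepsilon\rfloor$. Choose $x$ at random, and assign the coordinates independently and uniformly to $m$ blocks. Flipping the blocks of $x$ according to $y\in\{0,1\}^m$ is an affine substitution, so it produces a function of $y$ computed by a $(k,\sigma)$-net. Its expected average sensitivity is $m\,\mathrm{NS}_{1/m}(g)\ge m\,\mathrm{NS}_\varepsilon(g)$. ∎

By the standard implications in [8] and [6], these classifiers can therefore be learned agnostically under the uniform distribution, with excess error $\delta$, in time $n^{\mathrm{poly}(k/\delta)}$.

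Our value of $C$ is in the millions, and we have not tried to lower it. We conjecture that parity needs $n^{1-o(1)}$ hidden sigmoids.

## 3 Reduction to One Input

**Theorem 4** *Let $G:\mathbb R^k\to\{0,1\}$, let $V$ be a $k\times n$ matrix with columns $V_j$, and let $g(x)=G(Vx)$. Assume:*

1. *For each $z$ and $j$, the sequence $G(z-tV_j)$, $t=0,\dots,n$, changes value at most $\ell$ times.*
2. *As $z$ ranges over $\mathbb R^k$, the array $\big(G(z-tV_j)\big)_{1\le j\le n,\;0\le t\le n}$ takes at most $e^h$ values.*

*Then $\mathrm{AS}(g)\le\ell\,(1+\sqrt{2nh})$.*

*Proof.* Put $d_j(z)=|G(z)-G(z-V_j)|$ and
$$N_j(z)=\sum_{t=0}^{n-1}(1-t/n)\,d_j(z-tV_j)\in[0,\ell].$$
Then
$$N_j(z)-N_j(z-V_j)=d_j(z)-\frac1n\sum_{t=1}^n d_j(z-tV_j)\ge d_j(z)-\frac\ell n .$$
Take $z=Vx$ and average over the $x$ with $x_j=1$. With $\epsilon_j=2x_j-1$, this gives
$$\mathrm{Inf}_j(g)\le\ell/n+\mathbb E\big[\epsilon_j\,(2N_j(Vx)-\ell)\big].$$
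The vector $(2N_j(z)-\ell)_j$ is determined by the array in assumption 2. It therefore lies in a set $\mathcal Y\subseteq[-\ell,\ell]^n$ with at most $e^h$ elements, and
$$\mathrm{AS}(g)\le\ell+\mathbb E\max_{y\in\mathcal Y}\epsilon\cdot y\le\ell+\ell\sqrt{2nh}.$$
The last step is the maximal inequality for finitely many Rademacher sums [10]. ∎

To verify the first assumption we need a fact about nets with one input. The *centers* of such a net are the points $\tau_r/v_r$ with $v_r\ne0$. From now on, $\kappa$ is the larger of $2k$ and a sufficiently large absolute integer, and
$$M=\kappa^{100000}.$$

**Theorem 5** *Let $f$ be a nonconstant $(k,\sigma)$-net with one input. Let $I$ be an interval at distance at least $d>0$ from every center, of length at most $dM^{-9}$. Then $f$ has at most $12M^2$ zeros in $I$.*

Assuming this, we prove Theorem 1. We may suppose $k\le n$. Let $G(z)$ indicate that $w_0+\sum w_r\sigma(z_r-\tau_r)>0$, and let $V$ have rows $v_r$.

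Along the line $z-tV_j$ we obtain a one-input net in $t$, and each change of $G$ requires a zero of this net in the corresponding step $[t,t+1]$. Only $O(k)$ steps come within distance 1 of a center. The points of $[0,n]$ whose distance from the centers lies in $[2^m,2^{m+1}]$ are covered by $O(kM^9)$ intervals as in Theorem 5, and so are those at distance more than $n$. Hence we may take $\ell=O(kM^{11}\log n)$.

After clearing denominators, each $G(z-tV_j)$ is determined by the sign of a polynomial of degree at most $k$ in the variables $e^{-z_1},\dots,e^{-z_k}$. By Warren's theorem in the form given in [4], $m\ge k$ polynomials of degree at most $d$ in $k$ variables have at most $(8edm/k)^k$ sign patterns. Thus $h=O(k\log n)$, and Theorem 4 gives Theorem 1. ∎

## 4 Taylor Coefficients

We prove Theorem 5 by showing that some Taylor coefficient of order about $M$ cannot be small. Put
$$D=\kappa^{210}=M^{0.0021},\qquad J_0=[M,(1+\kappa^{-3})M],$$
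and note that $\log M=o(\kappa)$. Orders $j$ are always integers.

Sigmoids with slopes in geometric progression can cancel by telescoping. To make this cancellation explicit, let $\vartheta(u)=1/(e^u-1)$, so that $\sigma(u)=\vartheta(-u)-2\vartheta(-2u)$. Using also $\sigma(u)=1-\sigma(-u)$, a one-input net with no center at 0 becomes
$$f(z)=w_0+\sum_r w_r\,\vartheta(b_r-a_rz),\qquad a_r>0,\quad b_r\ne0, \tag{1}$$
with at most $\kappa$ *terms*, whose centers $b_r/a_r$ are centers of the net.

Let $f_j$ be the coefficient of $z^j$ in $f$. For $j\ge1$, partial fractions and the geometric series give two expressions for the contribution of a term $w\vartheta(b-az)$:
$$\frac wa\sum_{l\in\mathbb Z}p_l^{-j-1}=\pm\sum_{l\ge1}we^{-l|b|}\frac{\lambda_l^j}{j!},\qquad p_l=\frac{b+2\pi il}{a},\quad\lambda_l=\pm la. \tag{2}$$
The sign is that of $b$. We call $p_l$ the *pole* and $\lambda_l$ the *frequency* of *level* $l$.

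Choose $B\in[M^{1/2},2M^{1/2}]$ and an integer $L\in[\kappa^{110},2\kappa^{110}]$ so that no $|b_r|$ is within relative distance $\kappa^{-2}$ of $B$ or of $M/L$. A term is *near* if $|b|<B$, *far* if $|b|>M/L$, and *middle* otherwise. We *retain* the poles of near terms with $|l|<L$, and the frequencies of far terms with $l<L$. The remaining parts of those series are the *tails*.

Almost coincident parameters must be treated together. Consider three families of weighted points, each with at most $\kappa^{112}$ members:

- the terms, at $(b,\log a)$, with weight $w$ and threshold $\delta=M^{-3}$;
- the retained poles, at $\log p$, with weight $w/(ap)$ and $\delta=M^{-10}$;
- the retained frequencies, at $\log\lambda$, with weight $\pm we^{-l|b|}$ and $\delta=M^{-10}$.

Complex logarithms are taken modulo $2\pi i$, and distances in the maximum norm. In each family, join points at distance at most $\delta$, and call the connected components *clusters*.

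Each cluster $K$ gets a base point chosen from its members. Its *domain* is the complex disc or polydisc of radius $M\delta$ about that point. Let $\|K\|$ be the supremum of
$$\Big|\sum_K\text{weight}\cdot H(\text{point})\Big|$$
over holomorphic $H$ with $|H|\le1$ on the domain. Thus any estimate that holds throughout the domain for a single point of weight 1 holds for the cluster, with the factor $\|K\|$. All upper bounds for sums over clusters below are obtained in this way.

The *size at order $j$* of a middle cluster, a pole cluster, or a frequency cluster is, respectively,
$$\|K\|\,|a/b|^j,\qquad\|K\|\,|p|^{-j},\qquad\|K\|\,|\lambda|^j/j!,$$
evaluated at the base point. By (2), for $j\in J_0$ each contributes to $f_j$ at most a constant times its size. Let $E_j$ be the largest size.

**Theorem 6** *For every $f$ as in (1) there is a $j\in J_0$ with $|f_j|\ge e^{-4D}E_j$.*

The proof is in Section 5. Here we establish three lemmas and deduce Theorem 5. The first lemma is a form of Turán's method.

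**Lemma 4.1** Let $z_1,\dots,z_P\in\mathbb C^d$, $d\le2$, have weights $c_r$, and let $0<\delta\le1$. Let $K$ be a set of these nodes, of norm at most 2 and at distance at least $\delta$ from the others. If $H$ is holomorphic with $|H|\le1$ within distance $\delta$ of $K$, then
$$\Big|\sum_{K}c_rH(z_r)\Big|\le(100P/\delta)^{d(P+1)}\max_{\alpha\in\{0,\dots,P-1\}^d}\Big|\sum_{r=1}^Pc_rz_r^\alpha\Big|.$$

*Proof.* Let $d=1$. Draw discs of radius $\delta/(4P)$ about all nodes, and let $\Gamma$ bound those components of their union that meet $K$. Let $\omega(z)$ be the product of the factors $z-z_r$ for $|z_r|\le4$ and $1-z/z_r$ for $|z_r|>4$. The polynomial
$$x\mapsto\frac1{2\pi i}\int_\Gamma H(z)\frac{\omega(z)-\omega(x)}{(z-x)\,\omega(z)}\,dz$$
has degree less than $P$, equals $H$ on $K$, and vanishes at the other nodes. On $\Gamma$ we have $|z|\le3$ and $|\omega|\ge(\delta/4P)^P$, so the absolute values of its coefficients sum to at most $(100P/\delta)^{P+1}$. For $d=2$, use this kernel in each variable, and integrate over each product of components that contains a node of $K$. ∎

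The second lemma supplies levels at which different terms do not collide by accident. Part (a) is a variant of Vinogradov's lemma.

**Lemma 4.2** Let $\kappa^{99}\le Q\le M$, and let $\alpha_r,y_r>0$ for $r\le\kappa$. The interval $[Q,(1+\kappa^{-21})Q]$ contains at least $\kappa^3$ primes $q$ such that, for all $r$ and all integers $l$:

(a) if $|q\alpha_r-l|\le\kappa^{-60}$, then $q$ divides $l$;

(b) if $0<l<L$, then $|lq/y_r-1|>M^{-0.04}$.

*Proof.* By Ingham's theorem [5], $[Q,Q+h]$ contains $(1+o(1))h/\log Q$ primes when $Q^{3/4}\le h\le Q$. Our interval thus contains at least $\kappa^{-22}Q$ primes. It suffices to show that, for a fixed $r$, each condition fails for at most $\kappa^{-25}Q$ of them.

Suppose (a) fails more often, and write $\epsilon=\kappa^{-60}$. Two bad primes differ by some $d\le2\kappa^{25}$, so $d\alpha_r=h+\beta$ with $h$ an integer and $|\beta|\le2\epsilon$. For each bad $q$, the number $q\beta$ is within $d\epsilon$ of $dl-qh$. This integer is nonzero because $q\nmid dl$. At most $4Q|\beta|$ such integers occur, each for at most $2d\epsilon/|\beta|+1$ values of $q$. The total is at most $16Qd\epsilon<\kappa^{-25}Q$, a contradiction.

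If (b) fails, then $y_r\le3LQ$, and $q$ divides one of at most $6LQM^{-0.04}+1$ integers close to $y_r$. Each of these has fewer than $\kappa$ prime factors. ∎

**Lemma 4.3** Let $j\in J_0$. The tails contribute at most $e^{-5D}E_j$ to $f_j$. If all $|b_r|\ge a_r$, they contribute at most $(2M)^mE_j$ to $f_m$ for every $m\ge j$.

*Proof.* Let $K$ be a cluster of near or far terms, with base point $(b,\log a)$. We bound $\|K\|$ by the norm of a retained cluster. Apply Lemma 4.2 with $Q=(1-\kappa^{-3})L$, so that the primes obtained satisfy $L/2<q\le(1-\kappa^{-4})L$.

*Near terms.* Take $\alpha_r=a_r/a$. Suppose a retained pole of level $l$ is joined to a level $q$ pole of $K$. Comparing imaginary parts and using (a) gives $l=q$. Comparing real parts as well shows that its term belongs to $K$. Hence the level $q$ poles of $K$ form a union of pole clusters. Let $Y$ be the cluster of largest norm that arises in this way for any of our primes.

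Put $v_r=a/a_r$ and $u_r=b_rv_r-b$. Testing with $H=ap(ap-b)^\alpha$ gives
$$\Big|\sum_Kw_rv_r(u_r+2\pi iqv_r)^\alpha\Big|\le M^{O(\kappa)}\|Y\|,\qquad\alpha\le2\kappa.$$
The sum is a polynomial in $q$. By Lagrange interpolation, a bound of the same form holds for each $\sum_Kw_rv_r\,u_r^{\alpha_1}v_r^{\alpha_2}$ with $\alpha_1,\alpha_2<\kappa$. Lemma 4.1, with nodes $(u_r,v_r)$ and $\delta=M^{-4}$, gives $\|K\|\le M^{O(\kappa)}\|Y\|$.

The tail of $K$ at order $j$ is $O(M)\|K\|\,|a/(b+2\pi iL)|^j$. Since $b^2\le4M$,
$$\Big|\frac{b+2\pi iq}{b+2\pi iL}\Big|^j\le e^{-\kappa^{215}}.$$
This proves the first claim for $K$. At order $m$, variation over the domain costs at most $2^m$, while the size of $Y$ does not increase because its poles have modulus at least 1. This proves the second claim.

*Far terms.* By symmetry let $b>0$, and take $\alpha_r=a/a_r$. Let $K'$ consist of the far terms with $b_r>0$ that can be reached from $K$, through such terms, by steps changing $\log a_r$ by at most $M^{-10}$. By (a), the level $q$ frequencies of $K'$ form a union of frequency clusters $Y$. Let $S$ be the largest value of $e^{qb}\|Y\|$ that occurs. The real exponential sums
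$$F_\alpha(t)=\sum_{K'}w_re^{-t(b_r-b)}(a_r/a)^\alpha,\qquad\alpha<\kappa,$$
are at most $2\kappa S$ in modulus at our $\kappa^3$ primes.

By Descartes' rule, the functions $F_\alpha\pm3\kappa S$ have at most $2\kappa^2$ zeros in all, unless $S=0$, in which case every $F_\alpha$ vanishes identically. So there is a unit interval $[t_0,t_0+1]$, with $0<t_0<L$, on which all $|F_\alpha|\le3\kappa S$. Apply Lemma 4.1 with weights $w_re^{-t_0(b_r-b)}$, nodes $(e^{-(b_r-b)/\kappa},a_r/a)$, and $\delta=M^{-4}$. For the pair $q,Y$ attaining $S$, we obtain
$$\|K\|e^{-qb}\le M^{O(\kappa)}\|Y\|.$$
Since $b\ge(1+\kappa^{-2})M/L$, the quantity $l^je^{-lb(1-2/M)}$ falls by a factor of at least $\exp(b\kappa^{-3})$ at each step from $l=q$ on. The first step absorbs the factor $e^{2qb/M}$, and the first claim follows. The second follows from the same estimate and
$$\frac{(la)^m}{m!}\le\frac{(la)^j}{j!}\,M^{m-j}e^{lb/M},\qquad a\le b.\qquad∎$$

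Now we prove Theorem 5. Suppose $f$ has zeros $z_\nu\in I$, increasing in $\nu$, for $|\nu|\le6M^2$. Translate and rescale so that $z_0=0$ and $d=1$. Then all $|b_r|\ge a_r$. Take $j$ from Theorem 6.

Remove from $f$ the retained exponentials $e^{\lambda z}$ in clusters whose base frequency has modulus at least 2, and call the result $F$. The sizes of the other clusters grow by at most a factor 2 per order. With Lemma 4.3 this gives
$$|F_m|\le M^{2m}E_j\qquad(m\ge j).$$
In particular $E_j>0$, since otherwise $f$ would be a bounded polynomial.

Let $\Pi$ be the product of the operators $1-\lambda^{-1}\,d/dz$ over the removed frequencies. There are fewer than $M$ factors, each with $|\lambda|\ge1$. Summing the Taylor series, we find on $I$
$$|\Pi f^{(4M)}|=|\Pi F^{(4M)}|\le M^{16M}E_j. \tag{3}$$
By Rolle's theorem, each function met on the way from $f$ to $\Pi f^{(4M)}$ vanishes somewhere in every interval $[z_\nu,z_{\nu+5M}]$. Moreover, if $u-u'/\lambda=v$ and $u(y)=0$, then
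$$u(z)=\lambda\int_z^ye^{\lambda(z-t)}v(t)\,dt.$$
So $|u|\le\sup|v|$ to the left of $y$ when $\lambda>0$, and to the right of $y$ when $\lambda<0$. We can therefore remove one factor of $\Pi$ in (3) and keep the bound, by shortening the interval by $5M$ zeros at one end.

Hence $|f^{(4M)}|\le M^{16M}E_j$ on $[z_{-M^2},z_{M^2}]$. Integrating $4M-j\ge2M$ times, each time from a zero, gives
$$|f_j|\le|I|^{2M}M^{16M}E_j\le M^{-2M}E_j.$$
This contradicts the choice of $j$. ∎

## 5 Absence of Cancellation

We now prove Theorem 6. Suppose that $|f_j|<e^{-4D}E_j$ throughout $J_0$. Let $P_j$, $X_j$, $G_j$ be the contributions of the retained poles, the retained frequencies, and the middle terms. By Lemma 4.3,
$$|P_j+X_j+G_j|\le2e^{-4D}E_j. \tag{4}$$

### 5.1 The Largest Cluster

Both $P_j$ and $j!X_j$ are power sums in $j$. Divide their nodes by the node of a given cluster, and apply Lemma 4.1 with $\delta=M^{-11}$. This gives:

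**(V)** For any pole cluster, among any $\kappa^{112}$ consecutive orders in $J_0$ there is one at which $|P_j|$ is at least $e^{-D/2}$ times its size. The same holds for frequency clusters and $X_j$.

Let $\Lambda_j$ be the maximum of the pole sizes and of $e^D$ times the middle sizes. The logarithms of these sizes are affine in $j$, so one middle size is the largest of its kind on some interval of length $M\kappa^{-4}$. Either it determines $\Lambda_j$ on the middle third, or some pole size exceeds $e^D$ times it on a whole outer third. Consequently there is an interval $J\subseteq J_0$ on which one of the following holds:

- $\Lambda_j$ comes from one middle cluster, and $|J|\ge M\kappa^{-5}$;
- $\Lambda_j$ comes from one pole cluster, or is zero, and $|J|\ge M\kappa^{-118}$.

We claim that every frequency size is at most $e^D\Lambda_j$ on the middle half of $J$. The logarithm of such a size has second differences in $[-1/M,0]$. If the claim failed at one order, the size would therefore exceed $e^{D-1}\Lambda_j$ for $\kappa^{225}$ consecutive orders on one side. Among them are $\kappa^{112}$ consecutive orders on which a single frequency size equals $E_j$. There (V) contradicts (4).

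In particular $\Lambda_j\ne0$. Rescaling $z$ and multiplying $f$ by a constant, we arrange that $\Lambda_j=e^D$ on $J$. On the middle half of $J$, middle sizes are now at most 1, pole sizes are at most $e^D$, and $E_j\le e^{2D}$.

The function $|\lambda|^j/j!$ peaks at $j\approx|\lambda|$. Moving $M^{0.55}/2$ steps toward the peak shows that, on the middle quarter of $J$,
$$|X_j|\le e^{-M^{0.09}}\quad\text{if }\big|j-|\lambda|\big|\ge M^{0.55}\text{ for all retained }\lambda. \tag{5}$$
Suppose $\Lambda_j$ comes from a pole cluster. There are $\kappa^{112}$ consecutive orders to which (5) applies, and $G_j=O(\kappa)$. So (V) again contradicts (4).

Thus some middle cluster $K_0$ has size identically 1. Replacing $z$ by $-z$ if necessary, its base point has $b=a$, and $\|K_0\|=1$.

Let $s_0$ be the midpoint of $J$, and put $\Delta=M\kappa^{-6}$. Call a quantity *negligible* if it is at most $e^{-cD}$ for an absolute $c>0$. This property survives multiplication by $e^{\kappa^{203}}$. A pole or middle cluster whose size has logarithmic slope greater than $M^{-0.98}$ in modulus has negligible size for $|j-s_0|\le2\Delta$. We discard these clusters.

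Let $\mathcal B$ be the set of remaining middle terms with $b_r>0$. For these put $\gamma_r=b_r/a_r-1$, so that $|\gamma_r|\le2M^{-0.98}$.

### 5.2 Gaussian Windows

**Lemma 5.1** Let $|s-s_0|\le\Delta$, $0<x\le\kappa^{101}M^{-1/2}$, and $M^{0.59}\le T\le M^{0.91}$. Assume:

(i) $\big|s-|\lambda|\big|\ge TM^{0.02}$ for every retained frequency $\lambda$;

(ii) $|p-1-ix|\ge M^{0.02}/T$ for every retained pole $p$.

Then, with $\Psi(p)=\exp\big(-s(p-1)+\tfrac12T^2(p-1-ix)^2\big)$, the following sum is negligible:
$$\sum_{r\in\mathcal B}\frac{w_r}{a_r}\sum_{l\in\mathbb Z}\Psi\Big(1+\gamma_r+\frac{2\pi il}{a_r}\Big). \tag{6}$$

*Proof.* We approximate $\Psi$ by a Laurent polynomial. Write $p=(1+ix)e^\zeta$ and $\phi(\zeta)=e^{\lfloor s\rfloor\zeta}\Psi(p)$. Since $s\ll T^2$ and $sx\ll T$, there is an absolute $\theta_0>0$ such that
$$|\phi(\nu+i\theta)|\le\exp(1+0.6T^2\nu^2-0.4T^2\theta^2)\qquad\text{for }|\nu+i\theta|\le2\theta_0. \tag{7}$$
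With $H=\lceil TM^{0.01}\rceil$, put
$$\phi_H(\zeta)=\frac1{2\pi i}\int_{-i\theta_0}^{i\theta_0}\phi(\omega)\,\frac{e^{(H+1)(\zeta-\omega)}-e^{-H(\zeta-\omega)}}{e^{\zeta-\omega}-1}\,d\omega.$$
This is a combination of the $e^{h\zeta}$, $|h|\le H$, with bounded coefficients.

Let $|\mathrm{Re}\,\zeta|\le M^{-0.95}$. Move the path to $\mathrm{Re}\,\omega=H/T^2$, split the numerator, and move its second part to $\mathrm{Re}\,\omega=-H/T^2$. By (7), the resulting integrals and connecting segments are $O(e^{-M^{0.015}})$. If $|\mathrm{Im}\,\zeta|\le\theta_0/2$, we pick up the residue $\phi(\zeta)$. If $\theta_0/2<|\mathrm{Im}\,\zeta|\le\pi$, we first shorten the path to $|\omega|\le\theta_0/4$, using (7), and there is no residue. Up to the stated error, $\phi_H$ thus equals $\phi$ in the first case and 0 in the second.

Write $e^{-\lfloor s\rfloor\zeta}\phi_H(\zeta)=\sum c_jp^{-j-1}$. Here $|j-s|\le H+2$ and $c_j=O(e^{Mx^2})=O(e^{\kappa^{202}})$. By (4), $\sum c_j(P_j+X_j+G_j)$ is negligible.

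The part with $X_j$ is negligible by (i) and (5). On the remaining pole clusters, (ii) gives $|\mathrm{Im}\,\zeta|\ge M^{0.02}/(2T)$, so the part with $P_j$ is negligible by (7).

For the remaining middle clusters, the poles with $|\mathrm{Im}\,p|\ge M^{-0.48}$ contribute negligibly both to each $G_j$ and to (6). The other poles have $|\mathrm{Re}\,\zeta|\le M^{-0.95}$, and lie near 1 or $-1$ according to the sign of $b$. Hence $\sum c_jG_j$ differs negligibly from (6). ∎

### 5.3 A Common Amplitude

A narrow window in (6) separates poles, and a wide one separates frequencies. Both measure essentially the same function. With $\eta=M^{-0.4}$, let
$$A(s,\xi,t)=\sum_{r\in\mathcal B}w_ra_r^{-1/2}\exp\Big(-s\gamma_r+i\xi u_r-\frac{u_r^2}{2\eta^2}\Big),\qquad u_r=\log a_r-t.$$
Because the middle sizes are at most 1, we have $A=O(\kappa)$ for real $t$ and complex $s,\xi$ with $|s-s_0|\le2\Delta$, $|\xi|\le M$, and $|\mathrm{Im}\,\xi|\le1/\eta$.

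Take $t$ at the base point of $K_0$, and let $\xi_0=\kappa^{100}M^{1/2}$. The values $A(s_0+\alpha_1,\xi_0+\alpha_2/\kappa,t)$ are power sums with nodes $(e^{-\gamma_r},e^{iu_r/\kappa})$. Since $\|K_0\|=1$, Lemma 4.1 with $\delta=M^{-5}$ shows that one of them, with $\alpha_1,\alpha_2<\kappa$, has modulus at least $e^{-\kappa^2}$. Fix the corresponding $\xi\in[\xi_0,\xi_0+1]$.

Let $m(\rho)$ be the maximum of $|A(s,\xi,t)|$ over real $s,t$ with $|s-s_0|\le\rho$. For $\rho\in[\kappa,\Delta]$ it lies between $e^{-\kappa^2}$ and $O(\kappa)$. So some $\rho\in[\kappa,\Delta/2]$ satisfies $m(\rho+\Delta\kappa^{-3})\le2m(\rho)$. Let
$$S=m(\rho)=|A(s^*,\xi,t^*)|\ge e^{-\kappa^2},\qquad|s^*-s_0|\le\rho.$$

By the two-constants theorem, a holomorphic function that is $O(S)$ on a diameter of a disc, and at most $e^{2\kappa^2}S$ on the disc, is $O(S)$ on the concentric disc $\kappa^2$ times smaller. Apply this first in $s$. Then apply it in $\xi$, using the vertical diameter and the identity
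$$|A(s,\xi+i\nu,t)|=e^{\nu^2\eta^2/2}\,|A(s,\xi,t-\nu\eta^2)|.$$
For all real $t$ and complex $s,\xi'$ we obtain
$$A(s,\xi',t)=O(S)\quad\text{if }|s-s^*|\le M\kappa^{-11},\ |\xi'-\xi|\le\kappa^{-2}/\eta. \tag{8}$$

From now on $s$ is real, $|s-s^*|\le2M\kappa^{-21}$, and $x=\xi/s$. We use two windows:

- **(P)** $T=1/(\eta x)$, with $t_l=\log(2\pi l/x)$;
- **(F)** $T=\eta s$, with $t_l=\log(s/l)$.

Upper signs below refer to (P) and lower signs to (F). A term $r\in\mathcal B$ *activates* the level $l\ge1$ if $|\log a_r-t_l|\le u_0$, where $u_0=M^{-0.395}$.

**Lemma 5.2** If (i) and (ii) hold for the window in use, then
$$\sum_{l\text{ activated}}e^{\mp t_l/2}\big(A(s^*,\xi,t_l)+O(S\kappa^{-10})\big)$$
is negligible.

*Proof.* For (P), substitute $2\pi l/a_r=xe^{-u_r}$ in (6), where $u_r=\log a_r-t_l$. For (F), Poisson summation turns the inner sum of (6) into
$$\frac{a_re^{-i\xi}}{\sqrt{2\pi}\,T}\sum_{l\in\mathbb Z}\exp\Big(-la_r\gamma_r+ila_rx-\frac{(la_r-s)^2}{2T^2}\Big),$$
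and we substitute $la_r=se^{u_r}$. In both cases the Gaussian factor makes the total from levels not activated, including $l\le0$, negligible, because $u_0/\eta=M^{0.005}$.

Up to a common factor of modulus at least $1/M$, level $l$ contributes $e^{\mp t_l/2}$ times the sum defining $A(s,\xi,t_l)$, with each summand multiplied by $\Theta(\gamma_r,u_r)$. For (P) and (F) respectively,
$$\log\Theta=-\frac u2-i\xi(e^{-u}-1+u)-\frac{(e^{-u}-1-i\gamma/x)^2-u^2}{2\eta^2},$$
$$\log\Theta=\frac u2-s\gamma(e^u-1)+i\xi(e^u-1-u)-\frac{(e^u-1)^2-u^2}{2\eta^2}.$$
In either case $|\Theta-1|\le M^{-0.05}$ on the polydisc $|\gamma|\le M^{-0.97}$, $|u|\le M^{-0.39}$.

Replace $\Theta-1$ by its Taylor polynomial of degree $D$ in each variable. The error is negligible: on clusters with $|u|\le2u_0$ by geometric convergence, and on the others because of the Gaussian factors. The coefficient of $\gamma^\alpha u^\beta$ is at most $M^{-0.05+0.97\alpha+0.39\beta}$. That monomial produces, up to a unimodular factor, $\partial_s^\alpha\partial_\xi^\beta A$, which by (8) is
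$$O(S)\,(2D\kappa^{11}/M)^\alpha(D\kappa^2\eta)^\beta.$$
Summing over $\alpha,\beta\le D$ shows that $\Theta$ changes the sum by $O(SM^{-0.05})$. Finally, (8) shows that replacing $s$ by $s^*$ costs $O(S\kappa^{-10})$. ∎

### 5.4 Möbius Inversion

Put $a^*=e^{t^*}$. Since $S$ is not negligible, $t^*$ is within $u_0$ of some $\log a_r$ with $r\in\mathcal B$. Hence
$$(1+\tfrac12\kappa^{-2})B\le a^*<M/L.$$
For each integer $1\le d\le\kappa^5$ we now choose a window.

*Case 1: $a^*\le M^{3/4}$.* Use (P), with $x=2\pi q/(da^*)$ and $s=\xi/x$. The prime $q$ comes from Lemma 4.2, with
$$Q=\frac{da^*\xi}{2\pi s^*},\qquad\alpha_r=\frac{a_r}{da^*},\qquad y_r=\frac{da^*\xi}{2\pi a_r}.$$
Since $la_r/s=lq/y_r$, part (b) gives (i). A retained pole violating (ii) would have $a_r\le B$ and $0<l=q\alpha_r(1+O(M^{-0.38}))<q$. As $l<L$, this contradicts (a).

Here $t_l=t^*+\log(ld/q)$. Call $r\in\mathcal B$ *resolved* if $a_r\le M^{0.85}$. A level activated by $r$ satisfies $|l-q\alpha_r|\le a_rM^{-0.89}$. By (a), a resolved term thus activates at most one level, which is a multiple of $q$. For any other term, the sum of $e^{-(t_l-t^*)/2}$ over the levels it activates is
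$$O\big((1+a_rM^{-0.89})(a^*/a_r)^{1/2}\big)=O(M^{-0.015}).$$

*Case 2: $a^*>M^{3/4}$.* Use (F), with $s=qa^*/d$ and
$$Q=\frac{ds^*}{a^*},\qquad\alpha_r=\frac{a^*}{da_r},\qquad y_r=\frac{d\xi a_r}{2\pi a^*}.$$
Since $2\pi l/(a_rx)=lq/y_r$, part (b) gives (ii). A retained frequency violating (i) would have $l=q\alpha_r(1+O(M^{-0.38}))$. This contradicts (a), because $0<l<L<q$.

Here $t_l=t^*-\log(ld/q)$. Call $r\in\mathcal B$ *resolved* if $a_r\ge M^{0.65}$. A level activated by $r$ satisfies $|l-q\alpha_r|\le M^{0.61}/a_r$. Again a resolved term activates at most one level, a multiple of $q$. Any other term has $M^{1/2}\le a_r<M^{0.65}$, and the sum of $e^{(t_l-t^*)/2}$ over the levels it activates is
$$O\big((1+M^{0.61}/a_r)(a_r/a^*)^{1/2}\big)=O(M^{-0.015}).$$

The two cases now end in the same way. For integers $\nu\ge1$, put $A_\nu=A(s^*,\xi,t^*\pm\log\nu)$ if $t^*\pm\log\nu$ is within $u_0$ of $\log a_r$ for some resolved $r$, and $A_\nu=0$ otherwise. These numbers do not depend on $d$. At most $\kappa$ of them are nonzero, and $|A_\nu|\le S=|A_1|$. Lemma 5.2, multiplied by $e^{\pm t^*/2}$, says that
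$$\sum_{\nu:\ d\mid\nu}\nu^{-1/2}A_\nu=O(S\kappa^{-9})\qquad(1\le d\le\kappa^5).$$

Multiply by the Möbius function $\mu(d)$ and sum over $d$. The coefficient of $A_1$ is 1, and the terms with $1<\nu\le\kappa^5$ disappear. Each larger $\nu$ has $O(\nu^{1/4})$ divisors. Therefore
$$S\le O(S\,\kappa\cdot\kappa^{-5/4})+O(S\kappa^{-4}),$$
which is impossible for large $\kappa$. This proves Theorem 6, and with it Theorems 5, 1, 2, and 3. ∎
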